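# Low-Rank Matrix Recovery in Polynomial Time from One Measurement More Than the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real $d_1\times d_2$ matrix of rank $r$ has $n=r(d_1+d_2-r)$ degrees of freedom, and $n+1$ Gaussian linear measurements determine it almost surely. We prove that $n+1$ measurements also suffice for recovery *in polynomial time*. This holds for every fixed matrix whose rank is at most a small constant times $d_1+d_2$, even if its condition number is exponentially large. The algorithm has three stages. It follows a curve of fixed points of a singular value shrinkage iteration. It then searches over the values of logarithmically many measurements that it was not given. Finally, it runs harmonic mean iteratively reweighted least squares (HM-IRLS), which converges superlinearly from there. Our main tool is a Kac–Rice bound on the length of the curve that is accurate up to polynomial factors.

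## 1 Introduction

Recovering a low-rank matrix $X_0$ from linear measurements $y=\Phi(X_0)\in\mathbb R^m$ is a basic problem of signal processing and statistics. Without a limit on computation, the required number of Gaussian measurements is known to within one. If $m<n=r(d_1+d_2-r)$, a continuum of rank-$r$ matrices fits the data. If $m=n+1$, then $X_0$ is almost surely the only one [10].

Guarantees for tractable algorithms ask for more. Nuclear norm minimization [16] needs about $3n$ measurements for square matrices of small rank [1, 8]. Recent analyses of non-convex methods reach the optimal order in $r$ [21, 22]. Experiments suggest that much less is needed. Kümmerle and Sigl [15] observed that HM-IRLS completes matrices reliably at oversampling factors $m/n$ slightly above $1$, and they reported success even at $m=n$. This raises the question of whether efficient recovery requires *any* measurements beyond those needed for uniqueness.

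### 1.1 Contribution of this paper

For Gaussian measurements, we show that efficient recovery is possible within one measurement of the lower bound. Our main result, Theorem 1, gives a polynomial-time algorithm that succeeds with high probability for $m=n+1$. For $m=n$, it produces polynomially many starting points, from one of which HM-IRLS converges to $X_0$.

The main obstacle is accuracy. State evolution and Gaussian comparison inequalities compare $m$ with a squared norm that fluctuates by about $\sqrt n$, so they do not distinguish $n+\log n$ from $n-\log n$. We instead bound the expected length of a curve of fixed points. In this calculation the fluctuations of order $\sqrt n$ cancel, and a logarithmic surplus of measurements suffices (Theorem 2). We then remove the surplus by guessing it at increasing precision. The same length bound shows that only polynomially many guesses survive each round.

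### 1.2 Outline

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states the results and relates them to earlier work. The proofs are in Section 5, with preliminary lemmas proved in the appendix.

## 2 Notation and background

### 2.1 General notation and problem setting

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Put
$$d=d_1+d_2,\qquad N=d_1d_2,\qquad L=d-2r,\qquad n=rL+r^2,\qquad k=m-n .$$
A linear map $\Phi:\mathbb R^{d_1\times d_2}\to\mathbb R^m$ is *Gaussian* if its matrix has independent $\mathcal N(0,1)$ entries. We abbreviate $\sigma_i=\sigma_i(X_0)$.

Throughout, $1\le r<\min(d_1,d_2)$, $r\le c_0d$ and $0\le k\le d$. A number $\alpha\ge1$ is fixed, and $d$ is large in terms of $\alpha$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such factors. Exponents in $d^{O(1)}$ may depend on $\alpha$. We use two small absolute constants $\delta,\omega_0$, and $c_0$ is chosen small in terms of them. Constants implied in terms such as $O(\delta\ell)$ do not depend on these three.

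### 2.2 A singular value shrinker

For $V=\sum_i\sigma_i(V)u_iv_i^T$ and an odd function $g$, put
$$t_i(V)=\sigma_i(V)/\sqrt L,\qquad g[V]=\sqrt L\sum_i g(t_i)\,u_iv_i^T .$$
The derivative $Dg[V]$ is self-adjoint, with the following eigenvalues [6]:

- $g'(t_i)$, with eigenvector $u_iv_i^T$;
- $(g(t_i)\mp g(t_j))/(t_i\mp t_j)$ for $i<j$, with eigenvector $u_iv_j^T\pm u_jv_i^T$;
- $g(t_i)/t_i$, with multiplicity $|d_1-d_2|$.

Its trace is denoted by $\operatorname{div}g[V]$. Derivatives of order $j\le3$ are bounded by $d^C\sup|g^{(j)}|$.

Let $q=(d_1-r)(d_2-r)/L^2\le 1/4$. Let $\mu$ be the symmetrized Marchenko–Pastur law describing the eigenvalues of $L^{-1/2}\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$, for a standard Gaussian $Z$ of size $(d_1-r)\times(d_2-r)$. It is supported in $[-t_+,t_+]$, where $t_+^2=1+2\sqrt q$. Parametrize $t>t_+$ by $t^2=1+w+q/w$ with $w>\sqrt q$. Then
$$G(t):=\int\frac{d\mu(u)}{t-u}=\frac{1+2q/w}{t},\qquad \eta_*(t):=t-G(t)=\frac{w-q/w}{t}=2w\frac{dt}{dw}.\tag{1}$$
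The function $\eta_*$ is the optimal shrinker for Frobenius loss [12].

Fix a nondecreasing piecewise polynomial $\chi\in C^5$ with $\chi(w)=0$ for $w\le0.6$ and $\chi(w)=1$ for $w\ge0.9$. Let $t_*$ correspond to $w=0.6$. Define odd functions $\eta$ and $f$ by
$$\eta(t)=\chi(w)\eta_*(t)\quad(\eta=0\text{ on }[0,t_*]),\qquad f(t)=t-\eta(t).$$
Uniformly in $q$, we have $t_*-t_+\ge c$, $0\le\eta'\le C$, and $|f^{(j)}(t)|\le C(1+|t|)^{-1-j}$ for $j\le5$. We take $8\delta\le t_*-t_+$.

Let $\mu_V$ be the empirical law of the $L$ numbers consisting of $\pm t_j(V)$ for $j>r$ and $|d_1-d_2|$ zeros. With the Wasserstein distance $W_1$, put
$$\operatorname{dev}(V)=(t_{r+1}(V)-t_+)_++W_1(\mu_V,\mu).$$
Define $\operatorname{dev}^+$ in the same way with $t_1$ in place of $t_{r+1}$. We call $V$ *regular* if $\operatorname{dev}(V)\le4\delta$. In that case $\eta[V]$ has rank at most $r$. Finally, set
$$\ell(V)=L\sum_{i\le r}\frac1{1+t_i^2},\qquad \mathcal D(V)=L\sum_{i\le r}\big(1-\eta(t_i)G(t_i)\big).$$
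Here and below, a product with $G$ or $\eta_*$ is read as zero where the other factor vanishes.

### 2.3 Harmonic mean IRLS

Let $0<p\le1/2$. Given $X^{(j)}$ and $\epsilon^{(j)}$, put $\bar\sigma_a=(\sigma_a(X^{(j)})^2+(\epsilon^{(j)})^2)^{1/2}$ for $a\le\min(d_1,d_2)$, and $\bar\sigma_a=0$ otherwise. In a full singular basis of $X^{(j)}$, the weight operator $\mathcal W$ multiplies $u_av_b^T$ by $2/(\bar\sigma_a^{2-p}+\bar\sigma_b^{2-p})$. One step of HM-IRLS [15] is
$$X^{(j+1)}=\arg\min_{\Phi(X)=y}\langle X,\mathcal WX\rangle,\qquad \epsilon^{(j+1)}=\min\big(\epsilon^{(j)},\sigma_{r+1}(X^{(j+1)})\big).$$
We start from a feasible $X^{(0)}$ with $\epsilon^{(0)}=\sigma_{r+1}(X^{(0)})$. If $\epsilon^{(j)}=0$, the iterate is kept fixed.

## 3 The algorithm

Let $\xi\in\mathbb R^m$ be a standard Gaussian vector drawn by the algorithm. For $x=(V,z,\nu)\in\mathbb R^{d_1\times d_2}\times(\mathbb R^m\setminus\{0\})\times\mathbb R$, write
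$$\tau=|z|,\qquad \hat V=V/\tau,\qquad X=\tau\,\eta[\hat V],\qquad s=m-\operatorname{div}\eta[\hat V],$$
and define
$$F(x)=\big(\tau f[\hat V]-\Phi^*z,\ \ sz+\Phi(X)-y-\nu\xi\big).\tag{2}$$
Zeros of $F$ are fixed points of approximate message passing [9, 17], for data to which noise of level $\nu$ has been added. There is one more unknown than there are equations, so the zeros form a curve. We follow it from large $\nu$, where it is explicit, and allow $\nu$ to turn back along the way.

Let $\varsigma(x)=\min(1,\sigma_{N+m}(DF(x)))$. Let $K$ be a large fixed power of $d$.

**Algorithm 1 (curve following).**

1. Set $\nu=\nu_0:=d^{10}|y|$, $z=(y+\nu\xi)/m$ and $V=\Phi^*z$. Report failure if $t_1(\hat V)\ge t_*$.
2. Let $v$ be the unit null vector of $DF(x)$ that has positive inner product with the previous one. In the first step, orient it so that $\nu$ decreases.
3. Set $x'=x+(\tau\varsigma/K)v$, replace $x$ by $x'-DF(x)^+F(x')$, and return to line 2.

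Put $s_0=\lceil C_\alpha\log d\rceil$, with $C_\alpha$ large. The constants $C_1$ and then $C_2$ below are large absolute constants.

**Algorithm 2 (recovery from $n+1$ measurements).** Stages 1 and 2 use only the first $n$ measurements, written $y_0=\Phi_0(X_0)$.

*Stage 1.* Run Algorithm 1 on $(\Phi_0,y_0)$ until $s\le s_0$. Call the final values $X_*$ and $\tau_*$. Let $h_0$ be the least power of two above $C_1\tau_*$.

*Stage 2.* Draw a Gaussian map $\Phi'$ with $k=s_0+1$ rows and a new $\xi\in\mathbb R^{n+k}$. Start with the single guess $\Phi'(X_*)$ for the unknown vector $\Phi'(X_0)$. For $h=h_0,h_0/2,\dots$, down to $h_0d^{-11(\alpha+6)}$, put $R_h=h\sqrt{nk}$ and do the following.

- Sample a Poisson process on the union of the balls of radius $3R_h$ around the current guesses. Its intensity gives $k$ expected points per ball of radius $R_h$.
- For each sampled $g$, run Algorithm 1 on the map $(\Phi_0,\Phi')$ and the data $(y_0,g)$ until $\nu\le h$. Allow the number of steps given by Theorem 2.
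- Accept $g$ if the run ends with
$$\operatorname{dev}(\hat V)\le3\delta,\quad h/d^2\le\tau\le C_2h,\quad h/2\le\nu\le h,\quad\|X-X_*\|\le C_2h_0\sqrt L .\tag{3}$$
It suffices to evaluate $\operatorname{dev}$ to within $\delta/2$. The accepted points become the current guesses.

The matrices $X$ accepted in the last round are the *candidates*.

*Stage 3.* Project each candidate orthogonally onto $\{\Phi(X)=y\}$ and apply $\lceil12\log d\rceil$ steps of HM-IRLS. Among the results with $\|X-X_*\|\le C_2h_0\sqrt L$, output one with the smallest $\sigma_{r+1}(X)$.

## 4 Convergence results

We count real arithmetic operations, elementary functions, singular value decompositions and random draws at unit cost.

### 4.1 Recovery from $n+1$ measurements

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds for every $\alpha\ge1$ and all $d\ge d_0(\alpha)$. Let $X_0\in\mathbb R^{d_1\times d_2}$ have rank $r\le c_0d$ and satisfy $\sigma_1/\sigma_r\le\exp(d^\alpha)$. Let $\Phi$ be Gaussian with*
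$$m=r(d_1+d_2-r)+1 .$$
*With probability at least $1-d^{-\alpha}$, Algorithm 2 stops after $d^{O(1)}$ operations, and HM-IRLS started from its output satisfies*
$$|X^{(j)}-X_0|\le\sigma_r\,2^{-(2-p)^j}\qquad\text{for all }j\ge0.\tag{4}$$
*On the same event, (4) also holds for HM-IRLS with only the first $n$ measurements, started from the projection of one of the $d^{O(1)}$ candidates.*

Relative accuracy $\varepsilon$ therefore costs $d^{O(1)}\log\log(3/\varepsilon)$ operations.

### 4.2 Global behavior of the curve

The next theorem drives both Stage 1 and Stage 2.

**Theorem 2.** *Let $\operatorname{rank}X_0\le r$ and $y=\Phi(X_0)+\sigma\zeta$, where $\Phi,\zeta,\xi$ are independent and standard Gaussian. Put $M=(|X_0|^2+\sigma^2)^{1/2}>0$, and let*
$$\max\big(\sigma/d,\ M\exp(-d^{\alpha+1})\big)\le\nu_1\le M.$$
*With probability at least $1-d^{-\alpha-1}$, Algorithm 1 reaches an iterate with $\nu\le\nu_1$ or $s\le s_0$ within $d^{O(1)}$ steps. The first such iterate satisfies $\nu\ge\nu_1/2$, $s\ge s_0/2$, $\operatorname{dev}(\hat V)\le5\delta/2$, and*
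$$\|X-X_0\|\le C\tau\sqrt L,\qquad cs\le\frac{\nu^2+\sigma^2}{\tau^2}\le2m,\qquad k\le s\asymp k+\ell(X_0/\tau).\tag{5}$$

If $k>s_0$, the alternative $s\le s_0$ cannot occur. Algorithm 1 alone then attains $|X-X_0|^2\le Cn(\nu_1^2+\sigma^2)/k$.

### 4.3 Discussion and comparison with existing algorithms

The closest algorithm is that of Romanov and Gavish [17]. They combine message passing with a version of $\eta_*$, observe a phase transition near $m/n=1$, and conjecture that the lower bound is asymptotically tight. Rigorous state evolution [3] and the asymptotic theory of [23] describe limits in which $m/n$ is fixed. The recent global rates for harmonic mean weights [13] concern the nuclear norm and assume its null space property. We know of no earlier polynomial-time guarantee with $n+\operatorname{polylog}(d)$ measurements. Lattice reduction achieves a surplus of one in real phase retrieval [20], but it uses the discreteness of the unknown signs.

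Several ideas in the proof come from other settings:

- following a homotopy through its turning points [7];
- bounding the work by an expected condition length [2, 19];
- applying the Kac–Rice formula to mean-field equations [11];
- dualities for moments of characteristic polynomials [4], of which Lemma 7 is an elementary relative.

Lemma 10 adapts the local arguments of [14, 15].

The exponent in our running time is large, and we make no claim of practicality. The theorem concerns a fixed real matrix and Gaussian measurements. It does not cover matrix completion, or HM-IRLS from its trivial initialization.

## 5 Theoretical analysis

### 5.1 Basic properties of the shrinker and of the algorithm

The next four lemmas are proved in the appendix. For odd $g$, put
$$\|g\|_\circ=\sup_{t\ge0}\big[(1+t)|g(t)|+(1+t)^2|g'(t)|\big].$$

**Lemma 3.** *A standard Gaussian $d_1\times d_2$ matrix $Z$ satisfies $\mathbb P(\operatorname{dev}^+(Z)\ge\delta/4)\le e^{-cL}$. For any $Z$ with $\operatorname{dev}^+(Z)\le2\delta$ and any $A$ of rank at most $r$, we have $\operatorname{dev}(A+Z)\le\operatorname{dev}^+(Z)+\delta$.*

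**Lemma 4.** *Let $V$ be regular and $\ell=\ell(V)$.*

*(i) If $a\in\{0,1\}$, and $\psi$ is odd, $C^1$ and zero on $[0,t_*]$, then*
$$\operatorname{div}\psi[V]=an+L\sum_{i\le r}\big(\psi(t_i)G(t_i)-a\big)+O\big(\delta\ell\,\|\psi-a\,\mathrm{id}\|_\circ\big).$$

*(ii) The spectrum of $D\eta[V]$ consists of $N-n$ zeros and numbers $\lambda_1,\dots,\lambda_n\ge0$ with $|1-\lambda_j|\le C/(1+t_r)$. They satisfy*
$$\sum_j(1-\lambda_j^2)\ge c\ell,\qquad\sum_j(1-\lambda_j)=\mathcal D(V)+O(\delta\ell)\asymp\ell,\qquad\sum_j(1-\lambda_j)^2\le C\ell .$$

The next lemma expresses that the risk of $\eta$ is below $n$ by a multiple of $\ell$. It does so through a statistic whose fluctuations are of order $\sqrt\ell$ rather than $\sqrt n$.

**Lemma 5.** *Let $V=A+Z$, where $\operatorname{rank}A\le r$ and $Z$ is standard Gaussian. Let $g$ be odd and $C^1$, with $g(t)=t$ on $[0,t_*]$ and $\|g-f\|_\circ\le c$. Then, for $v\ge0$,*
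$$\mathbb P\Big(t_1(Z)\le t_*,\ \ \langle g[V]-Z,g[V]\rangle>\mathcal D(V)-c\ell(A)+v+2\Big)\le e^{-c(\ell(A)+v)} .$$

Let $\Gamma$ be the set of zeros of $F$ with $\varsigma>0$. It is a one-dimensional manifold. For a Borel set $\mathcal A$, define the *weighted length*
$$\mathcal L(\mathcal A)=\int_{\Gamma\cap\mathcal A}\frac{d\mathcal H^1}{\tau\varsigma}.$$
Let $\mathcal E$ be the event that $\|\Phi\|\le d^2$ and $|\xi|\le d^2$. It has probability at least $1-e^{-d}$.

**Lemma 6.** *On $\mathcal E$, we have $\|DF\|\le d^C$ and $\|D^2F\|\le d^C/\tau$. The derivatives of $X$ and $s$ are bounded by $d^C$ and $d^C/\tau$, respectively. Moreover:*

*(i) Every $x\in\Gamma$ lies on an arc of $\Gamma$ that stays within distance $4\tau/K$ of $x$ and has weighted length at least $1/(2K)$.*

*(ii) Unless it fails in line 1, Algorithm 1 follows the component of $\Gamma$ through its initial point. That is, each iterate is within $\tau/K$ of a point of this component. In each step, this point advances by arc length at most $2\tau/K$ and by weighted length at least $1/(2K)$.*

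### 5.2 The expected length of the curve

**Lemma 7.** *Let $B$ be real symmetric and $W_m=\sum_{i\le m}g_ig_i^T$, with independent standard Gaussian vectors $g_i$. For $R>0$ and $b\ge0$,*
$$\mathbb E|\det(B+W_m+ib)|^2\le\frac{m!\,(m+2)!}{2R^{2m}}\max_{x\in\mathbb C,\ ||x|-R|\le b}\big|e^x\det(B+x)\big|^2 .$$

*Proof.* For $(t,v)\in\mathbb R\times\mathbb R^5$, put $x=t+i|v|$ and $h_B(t,v)=|e^x\det(B+x)|^2$. This is $e^{2t}$ times a polynomial in $(t,v)$. With $S=(B+x)^{-1}$, the Laplacian on $\mathbb R^6$ gives
$$\tfrac14\Delta h_B=h_B\big(|1+\operatorname{tr}S|^2+2\operatorname{tr}S\bar S\big)=h_B\,\mathbb E|1+g_1^TSg_1|^2=\mathbb E\,h_{B+g_1g_1^T}.$$
Hence $(\Delta/4)^jh_B=\mathbb E\,h_{B+W_j}\ge0$ for every $j$.

By Pizzetti's mean value formula, the average of $h_B$ over a sphere of radius $R$ equals
$$\sum_{j\ge0}\frac{2R^{2j}}{j!\,(j+2)!}(\Delta/4)^jh_B,$$
evaluated at the center. Choose a center with $t=0$ and $|v|=b$, and keep only the term $j=m$. ∎

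From now on, $y=\Phi(X_0)+\sigma\zeta$ as in Theorem 2. To each $x$ we attach the quantities
$$H=\frac{X-X_0}{\tau},\qquad u=\frac{\nu^2+\sigma^2}{\tau^2},\qquad P=|H|^2+u,\qquad T=-\langle H,f[\hat V]\rangle .$$

**Proposition 8.** *Let $\mathcal A$ be a deterministic Borel set, defined in terms of $(\hat V,\tau,\nu)$, on which $\hat V$ is regular, $s\ge1$ and $\nu>0$. Then*
$$\mathbb E[1_{\mathcal E}\mathcal L(\mathcal A)]\le d^C\int_{\mathcal A}\frac{\sqrt P}{(2\pi)^{N/2}}\Big(\frac m{eP}\Big)^{m/2}\exp\Big(s-\frac{|f[\hat V]|^2}2-\frac{(s-T)^2}{2u}\Big)\,d\hat V\,\frac{d\tau}\tau\frac{d\nu}\nu .\tag{6}$$

*Proof.* For fixed $x$, the vector $F(x)$ is a surjective affine function of $(\Phi,\xi,\zeta)$. Let $\varphi_x$ be its density at zero. The Kac–Rice formula, which here is the coarea formula on the manifold of pairs $(x,(\Phi,\xi,\zeta))$ with $F=0$ [5, Ch. 17], gives
$$\mathbb E[1_{\mathcal E}\mathcal L(\mathcal A)]=\int_{\mathcal A}\mathbb E\Big[\frac{1_{\mathcal E}}{\varsigma}\prod_{j\le N+m}\sigma_j(DF)\ \Big|\ F(x)=0\Big]\varphi_x\frac{dx}\tau .\tag{7}$$

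*The density.* The matrix $\Phi^*z$ has law $\mathcal N(0,\tau^2I)$. Condition on $\Phi^*z=\tau f[\hat V]$. The second block of $F$ then has law $\mathcal N(\tau(s-T),\tau^2u)$ along $z$. On $z^\perp$, it independently has law $\mathcal N(0,\tau^2PI)$. Thus
$$\varphi_x=(2\pi\tau^2)^{-(N+m)/2}\,u^{-1/2}P^{-(m-1)/2}\exp\Big(-\frac{|f[\hat V]|^2}2-\frac{(s-T)^2}{2u}\Big).\tag{8}$$

*The Jacobian.* We claim that the conditional expectation in (7) is at most $d^Cm!\,e^s$.

By Gaussian regression, the conditioned $\Phi$ can be realized as a standard Gaussian $\tilde\Phi$ plus a matrix of the form $za^T+a'H^T$, which has rank at most two. Put $\Lambda=D\eta[\hat V]$ and
$$J=\begin{pmatrix}I-\Lambda&-\tilde\Phi^*\\ \tilde\Phi\Lambda&sI\end{pmatrix}.$$
The dependence of $F$ on $\tau$, on $s$ and on $\nu$ contributes rank one each to $DF$. So $DF-(J,0)$ has rank at most $7$. By interlacing and Lemma 6, the quantity inside the expectation in (7) is at most $d^C\prod_{j\le N+m-8}\sigma_j(J)$.

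We may compute as though $\Lambda$ were invertible, by replacing it with $\Lambda+\varepsilon I$ and letting $\varepsilon\downarrow0$. Put $E=\tilde\Phi^*\tilde\Phi/s-I$ and $S=\Lambda^{-1}+E$. The Schur complement of $sI$ in $J$ is $I+E\Lambda$, and its inverse is $I-ES^{-1}$. Therefore
$$\det J=s^m\det\Lambda\det S,\qquad\sigma_j(J^{-1})\le(C+\|\tilde\Phi\|)^C\big(1+\sigma_j(S^{-1})\big).$$
Let $b=1/(N+m)$. The matrix $S$ is symmetric, and $1+|a|\le2|a+ib|/b$ for real $a$. Hence
$$\prod_{j\le N+m-8}\sigma_j(J)=|\det J|\prod_{j\le8}\sigma_j(J^{-1})\le d^C(C+\|\tilde\Phi\|)^Cs^m\det\Lambda\,|\det(S+ib)| .$$

Apply Cauchy–Schwarz, and then Lemma 7 with $B=s(\Lambda^{-1}-I)$, radius $s$ and shift $sb$. The expectation of the last display is at most
$$d^Cm!\max_{||x|-1|\le b}\Big|e^{sx}\prod_j(1-\lambda_j+\lambda_jx)\Big| .$$
For $x$ with argument $\phi$,
$$|1-\lambda+\lambda x|^2\le\exp\big(-2\lambda(1-\lambda)(1-\cos\phi)+Cb\big).$$
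Since $s=m-\sum_j\lambda_j$, the maximum is at most
$$C\exp\Big(s-(1-\cos\phi)\big(m-\textstyle\sum_j\lambda_j^2\big)\Big).$$
By Lemma 4(ii), this is at most $Ce^s$, which proves the claim.

Now insert (8) into (7), substitute $V=\tau\hat V$, and use polar coordinates for $z$. Stirling's formula gives $(2\pi)^{-m/2}|S^{m-1}|\,m!\le Cm(m/e)^{m/2}$. Together with $\tau\sqrt u\ge\nu$, this yields (6). ∎

### 5.3 Proof of Theorem 2

Let $\theta=\theta(x)$ be a multiple of $1/(4m)$ nearest to $\sqrt{m/P}$. Put
$$\omega=\theta-1,\qquad Z=f[\hat V]+\theta H,\qquad\beta(x)=\max\Big\{\frac{|\omega|}{\omega_0},\ \frac{\operatorname{dev}^+(Z)}\delta,\ \frac{c_1s}u\Big\},$$
where $c_1$ is chosen in Step 3. Define
$$\mathcal A=\{\beta\le2,\ s\ge s_0/4,\ \nu_1/4\le\nu\le4d^{11}M\},\qquad\mathcal B=\mathcal A\cap\{\beta\ge1/2\}.$$
We will show that the curve is short in $\mathcal A$ and cannot cross $\mathcal B$.

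**Step 1: points of $\mathcal A$.** On $\mathcal A$ we have
$$1\le u\le P\le2m,\qquad|\theta^2P-m|\le1,\qquad\|H\|\le C\sqrt L .$$
Consider
$$V':=\hat V+\omega\eta[\hat V]=\theta X_0/\tau+Z .$$
The map $t\mapsto t+\omega\eta(t)$ is an increasing diffeomorphism that fixes $[0,t_*]$. By Lemma 3, $\hat V$ and $V'$ therefore have the same singular values beyond the $r$-th, and $\operatorname{dev}(\hat V)\le(\beta+1)\delta$. In particular, both are regular.

By Weyl's inequality, the values of $\ell$ at $\hat V$, $V'$, $\theta X_0/\tau$ and $X_0/\tau$ are comparable. We write $\ell$ for any of them. Lemma 4 gives $k\le s\asymp k+\ell$. So (5) holds throughout $\mathcal A$.

**Step 2: reduction to a denoising problem.** We have
$$|Z|^2=|f[\hat V]|^2-2\theta T+m-\theta^2u+O(1).$$
Let $\gamma$ be the standard Gaussian density on matrices. Completing the square shows that the integrand in (6) is at most
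$$C\sqrt m\,\gamma(Z)\exp\Big(m\log\theta-\omega s-\frac{(s-T-\theta u)^2}{2u}\Big).$$

For fixed $\theta$ and $\tau$, the map $\hat V\mapsto Z$ is a diffeomorphism with Jacobian $\prod_j(1+\omega\lambda_j)$. Changing variables turns $m\log\theta-\omega s$ into
$$\Psi(\omega)=m\big(\log(1+\omega)-\omega\big)-\sum_j\big(\log(1+\omega\lambda_j)-\omega\lambda_j\big).$$
With the $\lambda_j$ held fixed, $\Psi(0)=0$ and
$$\Psi'(\omega)=-\frac\omega{1+\omega}\Big(k+\sum_{j\le n}(1-\lambda_j^2)-\omega\sum_{j\le n}\frac{\lambda_j^2(1-\lambda_j)}{1+\omega\lambda_j}\Big).$$
The last sum equals $\sum_j(1-\lambda_j)/(1+\omega)+O\big(\sum_j(1-\lambda_j)^2\big)$, which is $O(\ell)$. For small $\omega_0$, Lemma 4 thus gives $\Psi(\omega)\le-c\omega^2s$.

Consequently, for $\mathcal A'\in\{\mathcal A,\mathcal B\}$,
$$\mathbb E[1_{\mathcal E}\mathcal L(\mathcal A')]\le d^C\sum_\theta\iint\mathbb E_Z\Big[1_{\mathcal A'\cap\{\theta(x)=\theta\}}\exp\Big(-c\omega^2s-\frac{(s-T-\theta u)^2}{2u}\Big)\Big]\frac{d\tau}\tau\frac{d\nu}\nu ,\tag{9}$$
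where $Z$ is now standard Gaussian.

There are $O(m)$ values of $\theta$. The range of $\log\nu$ has length $d^{O(1)}$. For each $\nu$, the range of $\log\tau$ has length $O(\log d)$. Hence
$$\mathbb E[1_{\mathcal E}\mathcal L(\mathcal A)]\le d^{O(1)}.$$

**Step 3: the set $\mathcal B$.** Fix $(\theta,\tau,\nu)$ for which the set in (9) is nonempty. Then $k+\ell\ge cs_0$. The condition $\beta\ge1/2$ leaves three cases.

- If $|\omega|\ge\omega_0/2$, the exponential in (9) is at most $e^{-cs_0}$.
- The event $\operatorname{dev}^+(Z)\ge\delta/2$ has probability at most $e^{-cL}$.
- Otherwise, $u\le2c_1s$.

For the third case, define $g$ by $g(t+\omega\eta(t))=f(t)$. Then
$$\|g-f\|_\circ\le C|\omega|,\qquad g[V']=f[\hat V],\qquad\theta T=\langle g[V']-Z,g[V']\rangle .$$
Apply Lemma 5 with $A=\theta X_0/\tau$ and $v=k/4$. Outside an event of probability $e^{-cs_0}$,
$$\theta T\le\mathcal D(V')-c\ell+k/4+2 .$$
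On the other hand, Lemma 4 and the bound $|(\eta G)'(t)|\le C(1+t)^{-3}$ give
$$s=k+\mathcal D(V')+O\big((\delta+\omega_0)\ell\big),\qquad\mathcal D(V')=O(\ell).$$
For small $\delta$ and $\omega_0$, it follows that $s-T\ge c_2s$ with an absolute $c_2>0$. Choose $c_1=c_2/8$. Then $\theta u\le c_2s/2$, and the exponential in (9) is at most $e^{-c_2s/2}$.

Altogether,
$$\mathbb E[1_{\mathcal E}\mathcal L(\mathcal B)]\le d^{O(1)}e^{-cs_0},$$
where the exponent $O(1)$ does not depend on $C_\alpha$. Choose $C_\alpha$ large. By Markov's inequality, with probability at least $1-d^{-\alpha-2}$, the event $\mathcal E$ occurs and
$$\mathcal L(\mathcal A)\le d^{O(1)},\qquad\mathcal L(\mathcal B)<1/(2K).\tag{10}$$

**Step 4: the initial point.** Let $x_0$ be the point from line 1 of Algorithm 1. With probability $1-e^{-cL}$, all of the following hold:

- $M\le|y|\le2dM$;
- $\big||\xi|/\sqrt m-1\big|\le\omega_0/2$;
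- the standard Gaussian matrix $\Phi^*\xi/|\xi|$ has $\operatorname{dev}^+\le\delta/4$.

At $x_0$, both $\hat V$ and $Z$ differ from $\Phi^*\xi/|\xi|$ by $o(1)$. So line 1 does not fail, $F(x_0)=0$, $s=m$ and $\beta(x_0)\le1$. Near $x_0$ we have $F=(V-\Phi^*z,\ mz-y-\nu\xi)$. Thus $\Gamma$ is locally a line that crosses $\{\nu=\nu_0\}$.

There is no other zero with $\nu=\nu_0$ and $\beta\le2$. Indeed, such a zero has $\tau\ge\nu_0/\sqrt{2m}$, so $t_1(V')\le t_++2\delta+o(1)<t_*$. Then $X=0$ and $s=m$, and (2) forces $x=x_0$.

**Step 5: following the curve.** Suppose $x\in\mathcal A$ has $\beta\le1$, $s\ge s_0/2$ and $\nu_1/2\le\nu\le\nu_0$. Then $\tau\le3d\nu$. For large $K$, Lemma 6 shows that on the ball of radius $10\tau/K$ around $x$, the function $\beta$ varies by at most $1/4$ and $s$ by at most $1$. The rounding of $\theta$ contributes only $o(1)$ to the variation of $\beta$. In particular, this ball lies in $\mathcal A$.

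Follow $\Gamma$ from $x_0$, initially decreasing $\nu$, until $\nu\le\nu_1/2$ or $s\le s_0/2$. Along the way:

- The function $\beta$ never exceeds $1$. At a first such time, Lemma 6(i) would give $\mathcal L(\mathcal B)\ge1/(2K)$, contrary to (10).
- The curve never returns to $\nu=\nu_0$. It would have to return to $x_0$, and a one-dimensional manifold can do so only from the side $\nu>\nu_0$.
- The curve never approaches a singular point. Lemma 6 bounds the total variation of $\log\varsigma$ along it by $d^C\mathcal L(\mathcal A)<\infty$.

On $\mathcal A$, the quantity $\tau$ is bounded above and away from zero. So the arc has finite length and can be continued until a stopping condition holds. By Lemma 6(ii), Algorithm 1 stops within $2K\mathcal L(\mathcal A)+1$ steps. Its last iterate lies in $\mathcal A$ and has $\beta\le3/2$, $\nu\ge\nu_1/2$ and $s\ge s_0/2$. Step 1 gives the remaining assertions. ∎

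### 5.4 Few guesses survive

From now on $X_0$ has rank $r$. Define $\tau_0$ by
$$L^2\tau_0^2\sum_{i\le r}\sigma_i^{-2}=s_0 .\tag{11}$$
Then $\sigma_r/d^2\le\tau_0$ and $\tau_0\sqrt L\le\sigma_r\sqrt{s_0/L}=o(\sigma_r)$. For a large absolute constant $C_3$, let
$$\mathcal M=\{X:\operatorname{rank}X=r,\ \|X-X_0\|\le C_3\tau_0\sqrt L\}.$$

Choose bases in which $X_0=\operatorname{diag}(\Sigma,0)$. Every $X\in\mathcal M$ has the form
$$X=\begin{pmatrix}\Sigma+B_1&B_2\\B_3&B_3(\Sigma+B_1)^{-1}B_2\end{pmatrix},\qquad\|B_i\|\le C_3\tau_0\sqrt L .\tag{12}$$
By (11), both $|(\Sigma+B_1)^{-1}B_2|^2$ and $|B_3(\Sigma+B_1)^{-1}|^2$ are at most $Cs_0/L$. The derivative of the lower right block with respect to $(B_1,B_2,B_3)\in\mathbb R^n$ therefore has squared Hilbert–Schmidt norm at most $Cs_0$. So the chart (12) has volume element at most $e^{Cs_0}$. It is also $C$-Lipschitz.

Relaxing (3) slightly, put
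$$\mathcal A_h=\{\hat V\text{ regular},\ \ h/(2d^2)\le\tau\le2C_2h,\ \ h/4\le\nu\le2h,\ \ X\in\mathcal M\}.$$

**Lemma 9.** *Let $k=s_0+1$, $\tau_0d^{-O(1)}\le h\le C\tau_0$ and $\sigma\le C\tau_0\sqrt k$. Then*
$$\Big(\frac{\sigma}{h\sqrt k}\Big)^k\,\mathbb E[1_{\mathcal E}\mathcal L(\mathcal A_h)]\le d^{O(1)}\min(1,\sigma/h).$$

*Proof.* Note that $e^{Ck}=d^{O(1)}$. On $\mathcal A_h$, for $i\le r$, we have
$$t_i(\hat V)\ge\eta(t_i(\hat V))\ge\sigma_i/(2\tau\sqrt L).$$
Hence $\ell(\hat V)\le Cs_0$ and $s\le Ck$. By Lemma 4, all $\lambda_j$ lie in $[1/2,3/2]$, and
$$\prod_{j\le n}\lambda_j\ge\exp\Big(-\sum_j(1-\lambda_j)-\sum_j(1-\lambda_j)^2\Big)\ge e^{-Ck}.$$
We also have $u\ge c$, $P\le d^{O(1)}$, and
$$\Big(\frac\sigma{h\sqrt k}\Big)^k\le C^k\min(1,\sigma/h)\Big(\frac uk\Big)^{k/2}.$$
Write $P=(|H|^2+u/2)+u/2$. The weighted inequality of arithmetic and geometric means gives
$$\Big(\frac uk\Big)^{k/2}\Big(\frac mP\Big)^{m/2}\le2^{k/2}\Big(\frac n{|H|^2+c}\Big)^{n/2}.$$

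The integrals over $\tau$ and $\nu$ in (6) contribute $O(\log d)$. It therefore suffices to bound, for fixed $\tau$,
$$I=\Big(\frac ne\Big)^{n/2}\int(2\pi)^{-N/2}e^{-|f[\hat V]|^2/2}\,(|H|^2+c)^{-n/2}\,d\hat V,$$
where the integral runs over regular $\hat V$ with $\tau\eta[\hat V]\in\mathcal M$.

The map $\hat V\mapsto\eta[\hat V]$ has normal Jacobian $\prod_{j\le n}\lambda_j$. On each fiber, the best rank-$r$ approximation of $\hat V$ is fixed. The remainder $E$ varies in a linear space of dimension $N-n$, and $|f[\hat V]|\ge|E|$. Integrating over the fibers and then using the chart (12), we get
$$I\le e^{Ck}\Big(\frac n{2\pi e}\Big)^{n/2}\int_{B\in\mathbb R^n,\ |B|\le d^{O(1)}}(|B|^2+c)^{-n/2}\,dB .$$
The last integral is $O(|S^{n-1}|\log d)$. Since $(n/2\pi e)^{n/2}|S^{n-1}|\le C\sqrt n$, we conclude that $I\le d^{O(1)}$. ∎

### 5.5 Locally superlinear convergence

Let $\Pi_0^\perp$ be the projection onto the normal space of the rank-$r$ manifold at $X_0$.

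**Lemma 10.** *Let $K_0\ge d$, and suppose that $|E|\le K_0|\Pi_0^\perp E|$ for all $E\in\ker\Phi$. If $X^{(0)}$ is feasible and $|X^{(0)}-X_0|\le K_0^{-10}\sigma_r$, then HM-IRLS satisfies (4).*

*Proof.* Put $e_j=|X^{(j)}-X_0|$. Suppose that $0<e_j\le K_0^{-10}\sigma_r$ and $\epsilon:=\epsilon^{(j)}=\sigma_{r+1}(X^{(j)})$. Let $Q_1,Q_2$ project onto the left and right singular spaces of $X^{(j)}$ beyond the first $r$, and put $\Pi^\perp E=Q_1EQ_2$.

Wedin's bound gives $\|\Pi^\perp-\Pi_0^\perp\|\le Ce_j/\sigma_r$. Hence $|E|\le2K_0|\Pi^\perp E|$ on $\ker\Phi$. Also,
$$|\Pi^\perp X_0|=|(Q_1X_0)X_0^+(X_0Q_2)|\le4e_j^2/\sigma_r .$$
Taking $E=X^{(j)}-X_0$, we obtain
$$e_j/(4K_0\sqrt d)\le\epsilon\le e_j .\tag{13}$$

The weights lie in $[\epsilon^{p-2}/2,\,2\epsilon^{p-2}]$ on the range of $\Pi^\perp$, and are at most $8\sigma_r^{p-2}$ on its complement. Split $X_0$ into the best rank-$r$ approximation of $X^{(j)}$, the term $(I-\Pi^\perp)(X_0-X^{(j)})$, and $\Pi^\perp X_0$. This gives
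$$|\mathcal WX_0|\le C\big(\sqrt r\,\sigma_r^{p-1}+\epsilon^{p-2}e_j^2/\sigma_r\big).$$
For $E=X^{(j+1)}-X_0$, the optimality condition yields
$$\frac{\epsilon^{p-2}|E|^2}{8K_0^2}\le\langle E,\mathcal WE\rangle=-\langle E,\mathcal WX_0\rangle .$$
Therefore $e_{j+1}/\sigma_r\le K_0^3(e_j/\sigma_r)^{2-p}$.

In particular $e_{j+1}\le K_0^{-2}e_j\le\epsilon$ by (13), so the hypotheses persist. The numbers $a_j=K_0^6e_j/\sigma_r$ satisfy $a_{j+1}\le a_j^{2-p}$ and $a_0\le1/2$, which gives (4). ∎

### 5.6 Proof of Theorem 1

**Stage 1.** Apply Theorem 2 with $k=0$, $\sigma=0$ and $\nu_1=\sigma_r/d^3$. If the last iterate had $\nu\le\nu_1$, then (5) would give $s\le CrL^2\tau^2/\sigma_r^2<1$, a contradiction. So Stage 1 stops with $s\asymp s_0$. By (5) and (11),
$$\tau_*\asymp\tau_0,\qquad\|X_*-X_0\|\le C\tau_*\sqrt L,\qquad|X_*-X_0|\le C\tau_*\sqrt n .$$
Thus $h_0\asymp\tau_0$, and all values of $h$ in Stage 2 belong to a deterministic set of $O(\log d)$ powers of two.

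Put $g_0=\Phi'(X_0)$. Since $\Phi'$ is independent of $X_*$, for large $C_1$ we have $|\Phi'(X_*)-g_0|\le2R_{h_0}$ with probability at least $1-e^{-k/2}$. Every later guess then lies within $8R_{h_0}\le R_{\max}:=C\tau_0\sqrt{nk}$ of $g_0$.

**Guessing errors as Gaussian noise.** For each possible $h$, realize the sampled points as the restriction of an independent Poisson process on all of $\mathbb R^k$. By translation invariance, the errors $g-g_0$ form a Poisson process independent of $(\Phi_0,\Phi',\xi)$. Their norms have intensity $k^2(R/R_h)^k\,dR/R$.

In Stage 2 we write $m=n+k$. The data $(y_0,g)$ are Gaussian measurements of $X_0$ with error vector $(0,g-g_0)$. Algorithm 1 and the sets $\mathcal A_h$ respect rotations of $\mathbb R^m$. So the probabilities below depend on the error vector only through its norm $R$.

For Borel $\psi\ge0$, scale invariance of $dR/R$ gives
$$\int_0^\infty\psi(R)\frac{dR}R\le2\int_0^\infty\mathbb E\Big[\psi(\sigma|\zeta|)\,1\big\{\tfrac12\sqrt m\le|\zeta|\le2\sqrt m\big\}\Big]\frac{d\sigma}\sigma .\tag{14}$$
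This lets us apply our results for Gaussian noise.

**An accurate guess survives.** Let $\sigma\le2h\sqrt k$ and apply Theorem 2 with $\nu_1=h$. With probability at least $1-d^{-\alpha-1}$, the run ends within its step limit with
$$\operatorname{dev}(\hat V)\le\tfrac52\delta,\quad h/2\le\nu\le h,\quad h/d^2\le\tau\le Ch,\quad\|X-X_0\|\le Ch\sqrt L.\tag{15}$$
For large $C_2$, (15) implies acceptance.

By (14), the expected number of Poisson points within $R_h$ of $g_0$ that violate (15) is at most
$$2k^2d^{-\alpha-1}\int_0^{2R_h/\sqrt m}\min\Big(1,\frac{2\sigma\sqrt m}{R_h}\Big)\frac{d\sigma}\sigma\le Ck^2d^{-\alpha-1}.$$
The ball of radius $R_h$ around $g_0$ contains a Poisson point with probability $1-e^{-k}$. Such a point is within $3R_h$ of the accurate guess from the preceding round, so the algorithm examines it. By induction, some candidate satisfies
$$|X-X_0|\le d^{-10(\alpha+5)}\sigma_r .\tag{16}$$

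**Polynomially many guesses survive.** On $\mathcal E$, an accepted guess has $\mathcal L(\mathcal A_h)\ge1/(2K)$. This follows from both parts of Lemma 6, provided $C_3$ is large. By Markov's inequality, (14) and Lemma 9, the expected number of Poisson points within $R_{\max}$ of $g_0$ with this property, on $\mathcal E$, is at most
$$4Kk^2\int_0^{2R_{\max}/\sqrt m}\Big(\frac{3\sigma}{h\sqrt k}\Big)^k\mathbb E[1_{\mathcal E}\mathcal L(\mathcal A_h)]\frac{d\sigma}\sigma\le d^{O(1)} .$$
Each current guess produces at most $k3^k=d^{O(1)}$ new points in expectation. By Markov's inequality again, Stage 2 takes $d^{O(1)}$ operations, outside a further event of probability $d^{-\alpha-1}$.

**Stage 3.** The restriction of $\Phi_0$ to the tangent space at $X_0$ is an $n\times n$ Gaussian matrix. Its least singular value is below $t$ with probability at most $2.35\,t\sqrt n$ [18]. Take $t=d^{-\alpha-2}$. With probability $1-O(d^{-\alpha-1})$, Lemma 10 then applies to both $\Phi_0$ and $\Phi$, with $K_0=d^{\alpha+5}$. Together with (16), this proves the assertion about $n$ measurements.

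It also shows that one of the matrices computed in Stage 3 is within $\sigma_re^{-d^4}$ of $X_0$. So the output $X$ has $\sigma_{r+1}(X)\le\sigma_re^{-d^4}$. Its best rank-$r$ approximation $X'$ therefore satisfies
$$X'\in\mathcal M,\qquad|\Phi(X'-X_0)|\le\varrho\,\sigma_r,\qquad\text{where }\varrho=e^{-d^3}.\tag{17}$$

It remains to exclude distant solutions of (17), and here we use the last measurement. By (12), the set
$$\{X'\in\mathcal M:\ |X'-X_0|\ge K_0^{-11}\sigma_r\}$$
has a $\varrho\sigma_r$-net with at most $(Cd/\varrho)^n$ points. Suppose a member of this set satisfies (17) and $\|\Phi\|\le d^2$. Then some net point has residual at most $2d^2\varrho\sigma_r$. For a fixed net point, this has probability at most $(2d^2\varrho K_0^{11})^{n+1}$. The union bound is $\varrho\,d^{O(n)}\le e^{-d}$.

Thus $|X-X_0|\le K_0^{-10}\sigma_r$, and Lemma 10 gives (4). The failure probabilities add up to $O(d^{-\alpha-1}\log^3d)\le d^{-\alpha}$. ∎

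## Appendix: Proofs of the preliminary statements

### A.1 Proof of Lemma 3

We have $\mathbb E\|Z\|\le\sqrt{d_1}+\sqrt{d_2}\le\sqrt L\,(t_++2\sqrt{r/L})$. By the Marchenko–Pastur theorem, $\mathbb EW_1(\mu_Z,\mu)\to0$ whenever $L\to\infty$ and $r/L\to0$. This is uniform in the aspect ratio: pass to subsequences on which $q$ converges, and note that both laws tend to a point mass if $q\to0$.

So $\mathbb E\operatorname{dev}^+(Z)\le\delta/8$ for small $c_0$ and large $d$. The function $\operatorname{dev}^+$ is $C/\sqrt L$-Lipschitz, and Gaussian concentration gives the first claim.

For $j>r$, both $t_j(A+Z)$ and $t_j(Z)$ lie in $[t_{j+r}(Z),t_{j-r}(Z)]$. Hence $t_{r+1}(A+Z)\le t_1(Z)$ and $W_1(\mu_{A+Z},\mu_Z)\le4r\,t_1(Z)/L\le\delta$. ∎

### A.2 Proof of Lemma 4

(i) Apart from $N-n$ zeros, the eigenvalues of $D\psi[V]$ form two groups. Put $B=\|\psi-a\,\mathrm{id}\|_\circ$. If $a=1$, then $B\ge1$.

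The first group consists of the $r^2$ eigenvalues with $i,j\le r$. Each equals
$$a+O(B)\big((1+t_i)^{-2}+(1+t_j)^{-2}\big).\tag{18}$$
Their sum is $ar^2+O(B\ell r/L)$.

The second group consists of the numbers $\psi(t_i)/(t_i-u)$, where $i\le r$ and $u$ runs over the $L$ atoms of $\mu_V$. Both $\mu_V$ and $\mu$ are symmetric probability measures, and $V$ is regular. So for $t\ge t_*$,
$$\int\frac{d\mu_V(u)}{t-u}=G(t)+O(\delta t^{-3}),\qquad\int\frac{d\mu_V(u)}{(t-u)^2}=-G'(t)+O(\delta t^{-4}).$$
The first identity proves (i).

(ii) The same list of eigenvalues gives the bounds on the individual $\lambda_j$. The second identity above gives
$$\sum_j\lambda_j^2=r^2+L\sum_{i\le r}\eta(t_i)^2|G'(t_i)|+O(\delta\ell).$$
Put $\mathcal R(w)=w-\eta_*^2$. From (1) one computes
$$1-\mathcal R=\frac{1-3q+q/w+q^2/w^2}{t^2}\ge\frac1{4t^2},\qquad\eta_*^2|G'|=\mathcal R-w\frac{d\mathcal R}{dw}.\tag{19}$$
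The first formula also shows that $\mathcal R$ is increasing. Thus $\eta^2|G'|\le1-1/(4t^2)$ for $t\ge t_*$, and $\sum_j(1-\lambda_j^2)\ge c\ell$ for small $\delta$.

Part (i) gives $\sum_j(1-\lambda_j)=\mathcal D(V)+O(\delta\ell)$. This is $O(\ell)$, because $1-\eta G=O((1+t)^{-2})$. The remaining bounds follow from the identity $2(1-\lambda)=(1-\lambda^2)+(1-\lambda)^2$. ∎

### A.3 Proof of Lemma 5

Write $T_g=\langle g[V]-Z,g[V]\rangle$ and $\ell=\ell(A)$. On the convex set $\mathcal K=\{t_1(Z)\le t_*\}$, we have $t_{r+1}(V)\le t_*$ and $\ell(V)\asymp\ell$. The random variables whose expectations we take are bounded by $d^C(1+|Z|)$, uniformly in $A$. So the exceptional event of Lemma 3 contributes $o(1)$ to these expectations.

**Expectation.** Gaussian integration by parts gives
$$\mathbb ET_g=\mathbb E\big(|g[V]|^2-\operatorname{div}g[V]\big).$$
By Lemma 4(i) with $a=0$, we have $|\mathbb ET_g-\mathbb ET_f|\le C\|g-f\|_\circ\,\ell+o(1)$. It therefore suffices to bound $\mathbb ET_f$.

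Define a function $U$, equal to zero for $t\le t_*$, by
$$U=w\int_0^w\chi(v)\Big(w_0-\frac1{20v}\Big)\frac{dv}{v^2}.$$
Here $w_0\ge0.6$ is chosen so that the integral over $(0,\infty)$ equals $1$. Then $U$ is nondecreasing, and
$$w\frac{dU}{dw}-U=\chi(w)\Big(w_0-\frac1{20w}\Big),\qquad U=w-w_0+\frac1{40w}\quad\text{for }w\ge0.9 .\tag{20}$$

Put $Q(V)=L\sum_j(t_j^2-U(t_j))$, summed over all singular values. This function is bounded. For $0<a\le1$, let $V_a=A/\sqrt a+Z$. The heat equation gives
$$\frac d{da}\,a\,\mathbb EQ(V_a)=\mathbb E\Big[Q-\tfrac12\langle\nabla Q,V_a\rangle+\tfrac12\Delta Q\Big](V_a).$$
Write $U'$ for the derivative in $t$. Then $\frac12\Delta Q=N-\operatorname{div}(U'/2)[V_a]$. For regular $V_a$, Lemma 4(i) shows that the bracket equals
$$N-n+L\sum_{i\le r}\big(1-U+\tfrac12\eta_*U'\big)(t_i)+O(\delta\ell(V_a)).$$
By (1), $\frac12\eta_*U'=w\,dU/dw$. By (20), each summand is then at most $1+w_0-1/(20(1+t_i^2))$, and the last term absorbs the error. Integrating over $a\in(0,1]$, we obtain
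$$\mathbb EQ(V)\le N-n+Lr(1+w_0)+o(1).$$

Now use $f^2=(t^2-U)+(U-2t\eta+\eta^2)$, together with $\operatorname{div}f[V]=N-n+\mathcal D(V)+O(\delta\ell)$ for regular $V$. This gives
$$\mathbb E\big(T_f-\mathcal D(V)\big)\le L\,\mathbb E\sum_{i\le r}\big(w_0+U-1-2\eta\eta_*+\eta^2\big)(t_i)+O(\delta\ell)+o(1).$$
For $w\ge0.9$, the summand is $\mathcal R-1+1/(40w)$. This is at most $-1/(6t^2)$, by (19) and $t^2\le2.5w$. For smaller $t$, the summand is at most $0.9+1/36-1<-0.07$. Hence
$$\mathbb E\big(T_g-\mathcal D(V)\big)\le-c\ell+1.\tag{21}$$

**Concentration.** We show that $T_g-\mathcal D(V)$ is $C\sqrt\ell$-Lipschitz on $\mathcal K$. For $\mathcal D$, this follows from $|(\eta G)'|\le C(1+t)^{-3}$.

For $T_g$, put $E=g[V]-Z$, so that $\|E\|\le C\sqrt L$. Then
$$\nabla T_g=Dg[V]E+\big((g'-1)g\big)[V].$$
The second term has squared norm $O(\ell)$.

We estimate the first term in the singular basis of $V$. An eigenvalue of $Dg[V]$ with indices $i\le r<j$ is $O(1/(1+t_i))$. Those with $i,j\le r$ obey (18) with $a=0$. Every row and column of $E$ has norm at most $C\sqrt L$. So these eigenvalues contribute $O(\ell)$ to $|Dg[V]E|^2$.

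Let $Q_1,Q_2$ project onto the remaining singular spaces of $V$. On this block $Dg[V]$ is the identity, and $Q_1EQ_2=Q_1AQ_2$. Split $A=A_1+A_2$ according to whether $t_i(A)\ge1$ or $t_i(A)<1$. Then $|A_2|^2\le2\ell$. Since $\|Q_1A\|$ and $\|AQ_2\|$ are at most $C\sqrt L$,
$$|Q_1A_1Q_2|^2=|(Q_1A)A_1^+(AQ_2)|^2\le CL^2|A_1^+|^2\le C\ell .$$
This proves the Lipschitz bound.

Extend $T_g-\mathcal D(V)$ from $\mathcal K$ to all $Z$ with the same Lipschitz constant. This changes the expectation by $o(1)$. Gaussian concentration and (21) then bound the probability in the lemma by $\exp(-c(\ell+v)^2/\ell)\le e^{-c(\ell+v)}$. ∎

### A.4 Proof of Lemma 6

We have $X=V-\tau f[V/\tau]$ and $s=m-N+\operatorname{div}f[V/\tau]$. Differentiating in $\tau$ replaces $f$ by linear combinations of the functions $t^if^{(i)}(t)$, $i\le2$. These are bounded and have bounded derivatives. The derivative bounds follow. Choose $K$ so large that $\|D^2F\|\le K/(1000\tau)$.

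Fix $x$ with $\varsigma(x)>0$. Put $\rho=\tau\varsigma/K$, and let $v$ be a unit null vector of $DF(x)$. On the ball $B(x,4\rho)$, we have $\|DF-DF(x)\|\le\varsigma/200$. So the map $x'\mapsto x'-DF(x)^+F(x')$ preserves each hyperplane orthogonal to $v$, and contracts there by the factor $1/200$.

Suppose $x$ is within $\rho/10$ of a zero. By the contraction principle, the zeros in this ball above the segment $x+[-2\rho,2\rho]v$ form a single graph of slope at most $1/100$. This proves (i).

The predictor $x+\rho v$ is within $\rho/5$ of the graph, measured in its hyperplane. So the corrected point is within $\rho/1000$ of the graph. The value of $\rho$ changes by less than two percent in one step, so the hypothesis persists. The initial point is an exact zero with $\varsigma>0$, and (ii) follows by induction. ∎
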